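# Domain Adaptation under Location-Scale Shift without Linear Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Let X be a vector of d features and Y a label with C values. Under location-scale generalized target shift, the class proportions change, and every feature is translated and positively rescaled within every class. Zhang et al. (2013) identified this shift from unlabeled test data under a linear independence assumption. We ask what remains without that assumption, and what recovery costs. For fixed C we prove three results.

1. The test marginal can leave Ω(d^{C−1}) shifts with substantially different labelings. The exponent is optimal when the proportions are fixed, the features have no atoms, and each feature alone admits boundedly many solutions.
2. Even under linear independence, statistical query learners can need d^{Ω(C)} queries or tolerance d^{−Ω(C)}. This happens on a family of shifts for which O(C³ log d) unlabeled points suffice.
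3. Given bounds on the shift parameters and on the densities and moments of individual features, a polynomial-time algorithm outputs a list containing an approximation of the true shift. It needs no identifiability or separation, and the features may be arbitrarily dependent.

## 1. Introduction

In domain adaptation, a learner has labeled data from a training domain and unlabeled data from a test domain, and must predict well on the latter. Some link between the domains is needed (Ben-David et al., 2010). Zhang et al. (2013) proposed that P_{X|Y} changes by a location-scale (LS) transformation depending on the class. Their model is called LS conditional shift (LS-ConS) if P_Y is fixed, and LS generalized target shift (LS-GeTarS) otherwise.

They proved that the test marginal determines the test joint distribution if the transformed class conditionals satisfy a linear independence condition. They suggested that this condition becomes more plausible as d grows. Their estimator locally optimizes a nonconvex kernel mean matching objective.

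This leaves two questions. If linear independence fails, how many shifts can explain the same data? Two options for each feature could combine into 2^d solutions. And whether or not it fails, can a matching shift be found efficiently?

Later work has mostly sought other conditions for uniqueness or for successful transfer. Linear independence is used again by Gong et al. (2016) and Lang & Liu (2025). Tachet des Combes et al. (2020) and Kirchmeyer et al. (2022) use cluster structure in a representation. Gulrajani & Hashimoto (2022) and Shrestha et al. (2026) study a single map shared by all classes.

The closest computational results concern mixtures with a fixed number of components. Feldman et al. (2006; 2008) find a polynomial list of candidates without separation, but need independent features within each component. Belkin & Sinha (2010) and Moitra & Valiant (2010) allow dependence in high dimension for Gaussian components. Diakonikolas et al. (2017) prove a d^{Ω(C)} statistical query bound for Gaussian mixtures by hiding an arbitrary direction. In the LS model the component shapes are arbitrary, and all changes are along known axes.

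We show that both the ambiguity and the computational cost are polynomial in d, with exponents that must grow with C. Section 3 gives the lower bounds. Section 4 shows that, for fixed proportions and atomless features, *no C features can be ambiguous independently of one another*. Section 5 turns this fact into an algorithm under boundedness assumptions. To our knowledge, it is the first polynomial-time guarantee for mixtures of LS transforms of general dependent distributions. Proofs are in the supplementary material below.

## 2. Distribution Shift Correction with a List of Candidates

**Sample Transformation and Reweighting** Let C ≥ 2, and let P_1, …, P_C be the training conditionals on ℝ^d. The parameters of feature i are

$$\theta_i=(w_{yi},b_{yi})_{y\in[C]}\in\Theta:=((0,\infty)\times\mathbb R)^C .$$

Scales are positive throughout. Write g_{yi}(x) = w_{yi}x + b_{yi}, and let g_y^θ apply these maps coordinatewise. Class proportions π and θ = (θ_1, …, θ_d) give the feature distribution

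$$Q_{\pi,\theta}=\sum_y \pi_y\,(g_y^\theta)_\#P_y ,$$

where # denotes pushforward. A *solution* for the test marginal Q is a pair with Q_{π,θ} = Q.

**Linear Independence** We read assumption A₂^{ConS} of Zhang et al. (2013) as follows. (Its literal wording has to be adjusted for brackets that are identically zero.)

**A^{LI}:** If Σ_y [c_y (g_y)_#P_y + c′_y (g′_y)_#P_y] = 0 for real c_y, c′_y and LS maps g_y, g′_y, then every bracket is zero.

**Lists and Boxes** Without A^{LI}, we look for a short list of candidates that contains the truth. Say that a set of sequences contains a *k-box* if its projection on some k positions contains a product of k two-element sets.

Running times count arithmetic operations on reals, comparisons, random draws and kernel evaluations. Constants in O_C(·) depend only on C, while the constant in C^{O(1)} is absolute.

## 3. Lower Bounds for Location-Scale Conditional Shift

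### 3.1. A Family of Shifts

Let n ≥ 2 and d = (C−1)n + 1. The features are x_0 and x_{l,j}, for l ∈ [C−1] and j ∈ [n]. Put m_l = C−l+1 and a_l = 1 − 1/m_l ≥ 1/2.

For S = (s_1, …, s_{C−1}) ∈ [n]^{C−1}, label the unit cube by a decision list:

$$y_S(x)=\text{the first } l \text{ with } x_{l,s_l}>a_l,\quad\text{or } C \text{ if there is none.}$$

Since a_1⋯a_l = (C−l)/C, each class occupies a rectangle of volume 1/C. Let g_{S,y} be the LS map from the cube onto the rectangle of class y. All class proportions are 1/C in both domains.

Let sq be the 1-periodic function equal to 1 on [0, 1/2) and −1 on [1/2, 1). Define

$$\chi(x)=\mathrm{sq}(x_0)\prod_{l,j}\mathrm{sq}(m_lx_{l,j}).$$

For y < C let P_y be uniform on the cube, and let P_C have density 1 + λχ there, with λ ∈ {0, 1/2}. The training distribution does not depend on S. Denote the test marginal by Q_S. The test label is y_S(X).

### 3.2. Ambiguity and Computational Cost

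In this subsection S is uniformly random. The learner knows the training distribution and the family of shifts.

**Theorem 1** *Let λ = 0, so that Q_S is uniform for every S.*

*(a) Without test labels, every learner has expected accuracy at most 1/C + n^{−1/2}.*

*(b) Suppose a list of ℓ classifiers, produced without test labels, contains one with error below 1/(4C) with probability at least 1/2. Then ℓ ≥ n^{C−1}/2.*

*(c) If a learner reaches error below 1/(4C) with probability at least 1/2 from r labeled test points, then C^r ≥ n^{C−1}/2.*

With λ = 1/2 the test marginal determines S, but S is hard to compute. A statistical query with tolerance ξ (Kearns, 1998) specifies φ: ℝ^d → [−1, 1] and receives its mean under Q_S, up to an adversarial error of at most ξ.

In the *sparse noisy parity* problem, each example consists of independent uniform signs z_{l,j} and a sign z_0 with 𝔼[z_0 | z] = ½ ∏_l z_{l,s_l}. The task is to find S. Known algorithms for this problem have an exponent linear in the sparsity C−1 (see Valiant, 2015).

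**Theorem 2** *Let λ = 1/2.*

*(a) O(C³ log d) unlabeled test points determine S with probability 0.99.*

*(b) There is a valid oracle under which every learner making T statistical queries of tolerance ξ has expected accuracy at most*

$$\frac1C+\frac{2}{\sqrt n}+\frac{T}{\xi^2n^{C-1}}.$$

*(c) Suppose a learner takes unlabeled test points, runs in time T, and with probability 2/3 outputs a classifier of error at most 1/(8C) that can be evaluated in time T. Then sparse noisy parity can be solved with probability 3/5 in time T·poly(C, d).*

Linear independence removes neither obstacle.

**Proposition 3** *For every γ ∈ (0, 1), the conditionals above can be changed by at most γ in total variation so that A^{LI} holds.*

Such a change moves the law of T test points by at most Tγ in total variation. It moves a classification error by at most γ and a query mean by at most 2γ. So for any prescribed sample size or tolerance, Theorems 1 and 2 hold under A^{LI} up to arbitrarily small corrections.

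## 4. The Number of Solutions

### 4.1. Assumptions and Identifiability

We replace A^{LI} by a condition on single features.

**A₁:** Every one-dimensional marginal of every P_y is atomless.

**Theorem 4** *Assume A₁, and fix Q and positive class proportions π.*

*(a) The set {θ : Q_{π,θ} = Q} ⊂ Θ^d contains no C-box.*

*(b) Suppose that, for each i, at most M values of θ_i reproduce the ith marginal of Q. Then the number of solutions is at most*

$$\sum_{j=0}^{C-1}\binom dj\binom M2^{j}.$$

*(c) In the example of Theorem 1, one can take M = (2C)^{2C}. That example therefore has Θ_C(d^{C−1}) solutions, and the exponent in (b) is optimal.*

With two classes, for instance, bounded ambiguity in each feature leaves only O(d) solutions, whatever the dependence between features.

### 4.2. Why the Assumptions Are Needed

Take two classes with equal proportions.

If negative scales were allowed, we could let P_1 and P_2 be uniform on the two halves of [−1, 1]^d cut by Σx_i = 0. Applying any of the 2^d sign changes to both classes preserves Q.

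If atoms were allowed, we could let both classes be uniform on the union of the segments from 0 to the standard basis vectors. With b = 0, all 2^d choices of (w_{1i}, w_{2i}) ∈ {(1,2), (2,1)} give the same Q.

## 5. Correction for LS Generalized Target Shift

### 5.1. Assumptions

Now π is unknown, and P_1, …, P_C and Q are available only through independent samples. We assume no bound M, so the solutions may form a continuum. Let B ≥ 2 be known.

**A₂:** Under each P_y, each X_i has a density bounded by B, and 𝔼|X_i|^{4C} ≤ B^{4C}.

**A₃:** Q = Q_{π\*,θ\*}, where π\*_y ≥ 1/B, 1/B ≤ w\*_{yi} ≤ B and |b\*_{yi}| ≤ B.

**Theorem 5** *For each C there is an algorithm with the following guarantee under A₂ and A₃. Given ε ∈ (0, 1/2), it uses (dB/ε)^{O_C(1)} samples and time, and outputs at most*

$$(dB/\varepsilon)^{C^{O(1)}}$$

*pairs (π, θ). With probability at least 1−ε, one of them is within ε of (π\*, θ\*) in every entry.*

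The example of Theorem 1 satisfies A₂ and A₃ with B = C. Any two of its shifts differ by at least 1/C in some entry. Hence the list must have length at least n^{C−1}/2 when ε < 1/(2C).

### 5.2. A Moment Matching Approach

The proof of Theorem 4(a) works with polynomials in C features that have degree at most two in each. The algorithm estimates these moments and divides the range of each θ_i into small cells. It extends sequences of cells one feature at a time, and discards a sequence if some small group of its cells cannot match the moments.

The difficulty is to bound the number of surviving sequences. A box of cells need not contain a box of solutions, and the general scale-sensitive bound of Alon et al. (1997) is only quasi-polynomial in d. We use the multilinearity of the moment equations to prove that the solutions have pseudo-dimension C^{O(1)}, independently of d and of the training distribution (Lemma 9).

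### 5.3. Kernel Mean Matching and Classification

For classification we need nearby parameters to give nearby distributions. Let Λ ≥ 1 be known.

**A₄:** On the parameter range in A₃, each map θ ↦ (g_y^θ)_#P_y is Λ-Lipschitz from the ℓ₁ norm to total variation.

**Corollary 6** *Fix C and assume A₂ and A₃.*

*(a) Let μ be the mean embedding of a Gaussian kernel of width at least 1/B. In time polynomial in d, B and 1/ε, and without test labels, one can find (π, θ) such that ‖μ[Q_{π,θ}] − μ[Q]‖ ≤ ε with probability at least 1−ε.*

*(b) Assume also A₄. Suppose a supervised learner reaches error at most e, with probability 1−ε, from T labeled test points. Then error at most e+ε can be reached with probability 1−4ε from*

$$C^{O(1)}\varepsilon^{-2}\log(dB\Lambda T/\varepsilon)$$

*labeled test points. The other samples, the running time, and the calls to the learner and its classifiers are polynomial in d, B, Λ, T and 1/ε.*

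Part (a) approximates the global minimum of the unregularized population objective of Zhang et al. (2013). The log d in part (b) is necessary by Theorem 1(c), whose uniform conditionals satisfy A₄ with Λ = B.

## 6. Conclusion and Discussions

For a fixed number of classes and under A₂ and A₃, dropping linear independence costs only a polynomial list, which can be computed in polynomial time. Keeping linear independence does not prevent a statistical query cost of d^{Ω(C)}.

The exponent C−1 is proved optimal only in the setting of Theorem 4(b). For general approximate lists, we place the exponent between C−1 and C^{O(1)}. The running-time exponent in Theorem 5 is not explicit, and we do not claim that the algorithm is practical. Its guarantee also requires the LS model to hold.

## Supplementary Material

### S1. Proofs for Section 3

Viewing the leaves of a decision tree as mixture components follows Feldman et al. (2008). The orthogonality method for statistical queries is due to Blum et al. (1994). Inner products below use the uniform distribution U on the cube.

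**Proof of Theorem 1.** (a) Let e_y be the standard basis of ℝ^C, and put F_S(x) = e_{y_S(x)} − (1/C)**1**. Then ‖F_S‖ ≤ 1, and for any classifier h,

$$\langle F_S,e_h\rangle=U(h=y_S)-1/C .$$

If S and S′ differ in every position, then y_S and y_{S′} are independent, so F_S ⊥ F_{S′}. Adding (1, …, 1) modulo n partitions [n]^{C−1} into orbits of n such vectors. Bessel's inequality on each orbit, followed by Cauchy–Schwarz, gives

$$\mathbb E_S\,|U(h=y_S)-1/C|\le n^{-1/2}.\tag{1}$$

The learner's output is independent of S, which proves (a).

(b) If l is the first position where S and S′ differ, then U(y_S = l, y_{S′} ≠ l) = a_l/C ≥ 1/(2C). So a classifier has error below 1/(4C) for at most one S. The list is independent of S, so it succeeds with probability at most ℓ/n^{C−1}.

(c) Condition on all feature vectors and on the learner's randomness, which are independent of S. At most C^r outputs remain possible. Apply the bound in (b). ∎

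**Proof of Theorem 2.** For t ∈ [0, 1] put

$$\zeta_l(t)=1[t\le a_l]\ \mathrm{sq}(m_lt)\ \mathrm{sq}(m_lt/a_l).$$

By a change of variables, Q_S has density 1 + f_S/2, where

$$f_S(x)=\chi(x)\prod_l\zeta_l(x_{l,s_l}).$$

We have ∫ζ_l = a_l ∫₀¹ sq((m_l−1)u) sq(m_l u) du. This is zero, because translating u by 1/2 changes the sign of exactly one factor. Also ∫ζ_l² = a_l. Hence

$$\textstyle\int f_S=0,\qquad \langle f_S,f_{S'}\rangle=1[S=S']/C .$$

(a) The mean of f_{S′} under Q_S is 1[S = S′]/(2C), and |f_{S′}| ≤ 1. Choose the S′ with the largest empirical mean. Hoeffding's inequality and a union bound over n^{C−1} candidates give the claim.

(b) For |φ| ≤ 1, Bessel's inequality gives Σ_S ⟨f_S, φ⟩² ≤ 1. Thus ∫φ dU is a valid answer for all but at most ξ^{−2} values of S. Let the oracle give this answer whenever it is valid.

Fix the learner's randomness, and let h be its output when every query is answered in this way. For all but T/ξ² values of S, the actual output is h. Since f_S is supported on {y_S = C}, the accuracy of h is

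$$U(h=y_S)+\tfrac12\langle f_S,1[h=C]\rangle .$$

Average over S. By (1) the first term contributes at most 1/C + n^{−1/2}. By Bessel's inequality the second contributes at most n^{−(C−1)/2} ≤ n^{−1/2}.

(c) Given a parity example, draw each x_{l,j} independently from the density 1 + z_{l,j}ζ_l on [0, 1]. These features are jointly uniform. Given them, the z_{l,j} are independent with means ζ_l(x_{l,j}), so z_0 has mean ½ ∏_l ζ_l(x_{l,s_l}).

Now draw x_0 from the density 1 + z_0χ(x) on [0, 1]. The resulting x has density 1 + f_S/2. We can therefore run the learner and obtain h.

For each l and j, consider Q_S(h = l, x_{l,j} ≤ a_l). With y_S in place of h, this equals 0 for j = s_l and a_l/C ≥ 1/(2C) otherwise. If h has error at most 1/(8C), it is at most 1/(8C) in the first case and at least 3/(8C) in the second. Another O(C² log d) examples then identify S with probability 0.99. ∎

**Proof of Proposition 3.** Replace P_y by (1−γ)P_y + γG_y, where G_y is a centered Gaussian with unit variances and all correlations equal to y/(C+1).

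Suppose the sum in A^{LI} is zero. Its Gaussian part vanishes outside a compact set, and hence everywhere by analyticity. Distinct nondegenerate Gaussians are linearly independent (Yakowitz & Spragins, 1968).

LS maps preserve correlations, so Gaussians from different classes are distinct. Within class y they coincide only if g_y = g′_y. Thus either c_y = c′_y = 0, or g_y = g′_y and c_y + c′_y = 0. In both cases the bracket is zero. ∎

### S2. Proof of Theorem 4

We prove the main lemma for distributions and for moments together.

For a set I of C features, let V_I be the space of polynomials in (x_i)_{i∈I} of degree at most two in each variable. A *moment system* on a set D of features assigns linear functionals p_{1,I}, …, p_{C,I}, q_I on V_I to each C-subset I of D. It is *positive* if

$$p_{y,I}\Big(\prod_{i\in I}(u_ix_i+v_i)^2\Big)>0\tag{2}$$

for all y, all I and all unit vectors (u_i, v_i). Its *solutions* are the pairs (π, θ) ∈ (0,∞)^C × Θ^D such that, for every I,

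$$\sum_y\pi_y\,p_{y,I}(f\circ g_y^\theta)=q_I(f)\qquad(f\in V_I).\tag{3}$$

**Lemma 7** *Fix π ∈ (0,∞)^C and a set I of C features. In a positive system, the (θ_i)_{i∈I} satisfying (3) for this I contain no C-box. The same holds if the functionals are expectations under P_1, …, P_C and Q, assumption A₁ holds, and f ranges over bounded continuous functions.*

*Proof.* Suppose that θ_i^0 ≠ θ_i^1 for i ∈ I, and that all 2^C combinations satisfy (3). Write g¹_{yi} = h_{yi} ∘ g⁰_{yi} and ν_y(f) = π_y p_{y,I}(f ∘ g_y^0). For s ∈ {0,1}^I we then have

$$\sum_y\nu_y\Big(\prod_i f_i\circ h_{yi}^{s_i}\Big)=q_I\Big(\prod_i f_i\Big),\tag{4}$$

where f_i is a function of x_i, h⁰ = id and h¹ = h.

*A matching.* Join feature i to class y when h_{yi} ≠ id. Every feature has a neighbor. Let 𝒩(J) be the set of neighbors of J. Choose an inclusion-minimal nonempty J ⊂ I with |𝒩(J)| ≤ |J|. One exists because |I| = C.

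Every nonempty proper subset J′ of J has |𝒩(J′)| > |J′|. It follows that |𝒩(J)| = |J|: remove one element if |J| > 1, and use the existence of a neighbor otherwise. Hall's theorem now gives a bijection i ↦ y(i) from J to 𝒩(J) such that h_i := h_{y(i),i} ≠ id.

*Test functions.* Write h_i(x) = x + u_i x + v_i, where u_i > −1 and (u_i, v_i) ≠ 0. For ψ_i(x) = u_i x²/2 + v_i x,

$$\psi_i\circ h_i-\psi_i=(1+u_i/2)(u_ix+v_i)^2 .$$

Put F = ∏_{i∈J}(ψ_i ∘ h_i − ψ_i). Then F ∘ g_y^0 is a positive multiple of a product as in (2), with constant factors outside J. So ν_y(F) > 0 for every y.

In the version for distributions, replace ψ_i by arctan ψ_i. Each factor of F is then bounded and is positive except at one point at most. So ν_y(F) > 0 by A₁.

*Cancellation.* For i ∉ J take s_i = 0 and f_i = 1. For i ∈ J take f_i = ψ_i ∘ h_i if s_i = 0, and f_i = −ψ_i if s_i = 1. Summing (4) over s ∈ {0,1}^J gives

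$$\sum_y\nu_y\Big(\prod_{i\in J}(\psi_i\circ h_i-\psi_i\circ h_{yi})\Big)=q_I(F).$$

If y ∈ 𝒩(J), the factor matched to y is zero. If y ∉ 𝒩(J), the product equals F. Thus q_I(F) = Σ_{y∉𝒩(J)} ν_y(F).

But (4) with s = 0 gives q_I(F) = Σ_y ν_y(F). Hence Σ_{y∈𝒩(J)} ν_y(F) = 0, a contradiction. ∎

**Lemma 8** (Natarajan, 1989; Haussler & Long, 1995) *Consider a set of sequences of length d, with at most M values in each position. If it contains no k-box, its size is at most* $\sum_{j<k}\binom dj\binom M2^j\le(dM^2)^k$.

Lemmas 7 and 8 prove parts (a) and (b) of Theorem 4.

For (c) we use the variational argument of Abrams & Kenyon (2017). A solution for one feature writes the uniform law on [0, 1] as an equal mixture of uniform laws on intervals [α_y, β_y]. Fix the order of the 2C endpoints, including ties. There are at most (2C)^{2C} choices.

The density has no jump at an endpoint v ∈ (0, 1), so

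$$\sum_{y:\,\beta_y=v}\frac1{\beta_y-\alpha_y}=\sum_{y:\,\alpha_y=v}\frac1{\beta_y-\alpha_y}.$$

These are the critical point equations of Σ_y log(β_y − α_y) as a function of the interior endpoints. They also show that every interior endpoint is a right endpoint. Following intervals leftward to 0, we see that the lengths determine the endpoints. The function is therefore strictly concave, and each order admits at most one solution. ∎

### S3. The Solutions Have Bounded Pseudo-Dimension

For each feature i, choose one scalar entry e_i(θ_i) of θ_i and a threshold c_i. The *pattern* of θ is (1[e_i(θ_i) > c_i])_i.

**Lemma 9** *There is K = K(C) ≤ C^{O(1)} such that, for every positive system on K features and every choice of entries and thresholds, the solutions realize fewer than 2^K patterns.*

We use two standard facts about s ≥ 2 real polynomials of degree at most δ ≥ 2 in v ≥ 2 variables.

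- **Quantifier elimination** (Renegar, 1992). A formula in these polynomials with two quantifier blocks is equivalent to a quantifier-free formula whose polynomials have number and degree at most (sδ)^{v^{O(1)}}.
- **Sign patterns** (Pollack & Roy, 1993). The polynomials realize at most (sδ)^{O(v)} sign vectors in {−, 0, +}^s.

Combining these facts to count patterns follows Goldberg & Jerrum (1995). Step 2 below is a linear-algebraic analogue of the conditioning step of Barak et al. (2011).

*Proof.* Consider a positive system on [k], where k ≥ 20C.

*Step 1: multilinearity.* Let W = ℝ^{5C+1}, and define the injective map

$$\rho(\theta_i)=\big(1,\ (w_{yi},\,b_{yi},\,w_{yi}^2,\,w_{yi}b_{yi},\,b_{yi}^2)_{y}\big)\in W .$$

Let Z = ρ(Θ). For a univariate polynomial f of degree at most two, f ∘ g_{yi} is linear in ρ(θ_i). So is f itself, through the first entry. Applied to monomials, (3) therefore reads

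$$\Phi_I^\pi\big((\rho(\theta_i))_{i\in I}\big)=0 ,$$

where Φ_I^π is a vector-valued multilinear map on W^I that depends affinely on π.

Call a subspace of W *ambiguous* if it contains at least two points of Z. By Lemma 7, Φ_I^π does not vanish identically on any product of ambiguous subspaces.

*Step 2: a few features restrict most of the others.* Fix a solution and put z_i = ρ(θ_i). We maintain subspaces L_i containing z_i, starting from L_i = W.

For a (C−1)-set J and i ∉ J, define L_i[J] as the subspace of all z ∈ L_i such that

$$\Phi^\pi_{J\cup\{i\}}\big((z_j)_{j\in J,\,j<i},\ z,\ (v_j)_{j\in J,\,j>i}\big)=0\quad\text{for all } v_j\in L_j .\tag{5}$$

Let 𝒰 be the set of i for which L_i is ambiguous, and suppose |𝒰| ≥ k/10. Take I = {i_1 < … < i_C} ⊂ 𝒰. Restrict Φ_I^π to ∏_{i∈I} L_i, and substitute z_{i_1}, z_{i_2}, … in turn. The map is nonzero at the start and zero at the end. If it first becomes zero on substituting z_i, then

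$$z_i\in L_i[I\setminus\{i\}]\subsetneq L_i .\tag{6}$$

Distinct sets I give distinct pairs (I∖{i}, i). By averaging, some J satisfies z_i ∈ L_i[J] ⊊ L_i for at least

$$\binom{|\mathcal U|}{C}\Big/\binom{|\mathcal U|}{C-1}=\frac{|\mathcal U|-C+1}{C}\ge\frac{k}{20C}$$

features i ∉ J. In one *round*, replace all these L_i by L_i[J].

The sum of the dimensions starts at (5C+1)k. So after at most R = 20C(5C+1) rounds we have |𝒰| < k/10. For each i in the final set G = [k]∖𝒰, the point z_i is the only point of Z in L_i.

*Step 3: describing the outcome.* Let J_1, …, J_r be the sets used, and let A be their union. The *history* β_i ∈ {0,1}^r records the rounds in which L_i was replaced. Put

$$\omega=\big(J_1,\dots,J_r,(\beta_j)_{j\in A}\big),\qquad t=\big(\pi,(z_j)_{j\in A}\big).$$

There are at most k^{C^{O(1)}} possible ω, and t has C^{O(1)} real coordinates.

Fix ω, and let t vary over (0,∞)^C × W^A. By (5), ω and t determine the subspaces of the features in A at every round. For any i ∈ [k] and β ∈ {0,1}^r they also determine a subspace L_{i,β}(t): start from W and apply (5) in the rounds marked by β, skipping those whose set contains i. If this subspace contains exactly one point of Z, call that point z_{i,β}(t).

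Consider all statements about t of the following forms:

1. z_{i,β}(t) exists.
2. z_{i,β}(t) exists, and its chosen entry exceeds c_i.
3. For a given C-set I and given histories β_i, all z_{i,β_i}(t) with i ∈ I exist, and Φ_I^π vanishes on them.

There are at most 2k2^R + (k2^R)^C such statements.

*Step 4: the statements have few joint truth values.* Represent each subspace by its orthogonal projector Π_j. The subspace (5) is the kernel of the positive semidefinite form

$$|z-\Pi_iz|^2+\sum\big|\Phi^\pi_{J\cup\{i\}}\big((z_j)_{j<i},\,z,\,(\Pi_jv_j)_{j>i}\big)\big|^2 ,$$

where the sum is over all choices of standard basis vectors v_j. The matrix H of this form has entries that are polynomials of degree O(C) in t and the earlier projectors. The projector onto ker H is the unique matrix Π with

$$\Pi=\Pi^\top=\Pi^2,\qquad H\Pi=0,\qquad \det(H+\Pi)\ne0 .$$

Each statement involves C^{O(1)} projectors. Quantify these and the points z_{i,β} existentially, and express uniqueness of the points with one universal block. Membership in Z is quantifier-free. The resulting formula has C^{O(1)} variables and C^{O(1)} polynomials, each of degree C^{O(1)}.

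By the two facts above, the statements take at most k^{C^{O(1)}} joint truth values as t varies.

*Step 5: counting patterns.* Fix ω, a vector of truth values, and G. Choose one t′ with these truth values, and let π′ be its first component.

Take any solution that gives these three objects, with histories β_i. By statements 1–3, the tuple (z_{i,β_i}(t′))_{i∈G} exists and has the same pattern on G as that solution. It also corresponds to a solution of the subsystem on G with proportions π′.

Such tuples have at most 2^R values in each position, and by Lemma 7 they contain no C-box. By Lemma 8 there are at most (k4^R)^C of them.

Allow arbitrary patterns outside G, and sum over ω, the truth values and G. The number of patterns is at most

$$k^{C^{O(1)}}\sum_{j<k/10}\binom kj2^j\ \le\ k^{C^{O(1)}}\,2^{0.57k},$$

since the binary entropy of 1/10 is below 0.47. This is less than 2^k for some k = K ≤ C^{O(1)}. ∎

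We next pass to approximate solutions. As in Belkin & Sinha (2010), semialgebraicity turns an exact statement into a polynomial bound.

The *residual* of (π, θ) is the largest absolute difference between the two sides of (3), over all I and all monomials f. A system is *τ-regular* if the left side of (2) is always at least τ, and every functional is at most 1/τ in absolute value on monomials. A pair (π, θ) is *τ-bounded* if all π_y and w_{yi} lie in [τ, 1/τ] and all |b_{yi}| ≤ 1/τ.

**Lemma 10** *There is N = N(C) ≥ 1 such that the following holds for all τ ∈ (0, 1/2] and all choices of entries and thresholds. No τ-regular system on K features has τ-bounded pairs (π^s, θ^s), s ∈ {±1}^K, all of residual at most τ^N, with*

$$s_i\,(e_i(\theta_i^s)-c_i)\ge\tau\quad\text{for all } s,i.\tag{7}$$

*Proof.* Consider all configurations consisting of a τ-regular system, entries, thresholds and 2^K τ-bounded pairs satisfying (7). They form a compact set, since (7) bounds the thresholds.

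Let Δ(τ) be the minimum over this set of the largest residual, truncated at 1. Put Δ(τ) = 1 if the set is empty. By Lemma 9, Δ(τ) > 0. The function Δ is nondecreasing, depends only on C, and is semialgebraic by quantifier elimination.

A semialgebraic function on a half-line grows at most polynomially at infinity (Bochnak et al., 1998, Section 2.6). Applying this to x ↦ 1/Δ(1/x) gives Δ(τ) > τ^N for small τ. By monotonicity, increasing N extends the inequality to (0, 1/2]. ∎

### S4. Proof of Theorem 5

*The true moments are regular.* Put a = 1/(4BC) and κ = a². For a unit vector (u, v), we claim that

$$P_y(|uX_i+v|<\kappa)\le 2aB=1/(2C).$$

If |u| ≥ a, the event confines X_i to an interval of length at most 2a, and the density bound applies. If |u| < a, then |v| ≥ 3/4 and κ ≤ 1/4. The event then implies |X_i| > 1/(2a), and Markov's inequality applies.

By a union bound over C features, the true value of the left side of (2) is at least κ^{2C}/2.

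Every feature has L^{4C} norm at most 2B² under each P_y and under Q. By Hölder's inequality, every monomial in V_I has second moment at most (2B²)^{4C}.

*Estimation.* Set

$$\tau=\min\Big\{\frac{\varepsilon}{8Cd+4},\ \frac{\kappa^{2C}}4\Big\},\qquad \eta=\tau^NB^{-c},$$

where c = c(C) ≥ C is chosen below. There are at most (C+1)(3d)^C monomial moments. By Chebyshev's inequality, (dB/ε)^{O_C(1)} samples estimate all of them within η, with probability at least 1−ε. Assume this event.

The coefficients of a product in (2) have ℓ₁ norm at most 2^C, and 2^Cη ≤ τ. Also (2B²)^{2C} + η ≤ 1/τ. Hence the estimated system is τ-regular.

Take grids of mesh at most η in [1/B, 1], [1/B, B] and [−B, B] for the entries of π, w and b. Let (π°, θ°) be a nearest grid point to the truth.

Each difference in (3) is a polynomial, depending only on C, in parameters and moments of size B^{O_C(1)}. It vanishes at the true values. So (π°, θ°) has residual at most ηB^{O_C(1)} in the estimated system. Choose c to make this at most τ^N.

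*The algorithm.* Do the following for each offset o ∈ {0, …, 2Cd}.

1. Cut the real line at the points ε(j + o/(2Cd+1)), j ∈ ℤ. This divides the range of each θ_i into at most M₀ = (2B/ε + 2)^{2C} cells. Call a grid value of θ_i *interior* if all its entries are at distance at least τ from the cuts.
2. Call a sequence of cells (Γ_1, …, Γ_j) *accepted* if every D ⊂ [j] with |D| ≤ K has a witness. A witness consists of a grid value of π and interior grid values θ_i ∈ Γ_i, i ∈ D, with residual at most τ^N in the subsystem on D.
3. Prefixes of accepted sequences are accepted. So compute all accepted sequences for j = 1, …, d by extension, searching exhaustively for witnesses. Abandon the offset if their number ever exceeds (dM₀²)^K.
4. For each accepted sequence of length d, choose a grid value in each cell. Output the resulting θ together with every π in an ε-net of the probability simplex.

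*No offset is abandoned.* Suppose the accepted sequences of some length contained a K-box, on a set D. For each i ∈ D, its two cells lie on opposite sides of a cut c_i in some entry e_i. The 2^K witnesses for D are τ-bounded and interior, so they satisfy (7). This contradicts Lemma 10. Lemma 8 therefore bounds the number of accepted sequences by (dM₀²)^K.

*The truth is covered.* Cuts from different offsets are at least 4τ apart. So each of the 2Cd entries of θ\* is at distance less than 2τ from the cuts of at most one offset. For some offset, all entries are at distance at least 2τ from the cuts.

For that offset, each θ°_i is interior and lies in the cell of θ\*_i. The restrictions of (π°, θ°) are witnesses for the true sequence of cells. Hence some output is within ε of the truth in every entry.

*Cost.* The list has length at most (2Cd+1)(dM₀²)^K(3/ε)^C, which is (dB/ε)^{C^{O(1)}}. Each acceptance test examines at most (d+1)^K sets D, and (B/η)^{O(CK)} grid points for each. The total time is (dB/ε)^{O_C(1)}. ∎

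### S5. Proof of Corollary 6

(a) The feature map of a Gaussian kernel of width σ has norm one and is (1/σ)-Lipschitz. Couple the two distributions through the same training point. A candidate within ε′ of the truth then satisfies

$$\|\mu[Q_{\pi,\theta}]-\mu[Q]\|\le\big(C+dB(B+1)\big)\varepsilon'.$$

Run Theorem 5 with ε′ chosen to make this ε/3.

An empirical embedding of T points has mean squared error at most 1/T. So polynomially many fresh training and unlabeled test points estimate the distances for all candidates within ε/3, with probability at least 1−ε/2. Return the candidate with the smallest estimate.

(b) Run Theorem 5 with accuracy ε′ = ε/(T(C + 2CdΛ)). For each candidate, simulate T labeled points by drawing y from π and applying g_y^θ to a fresh point from P_y. Run the supervised learner on each simulated sample.

By A₄, the sample from the good candidate is within total variation distance ε of a true labeled test sample. With probability at least 1−3ε, one of the ℓ resulting classifiers therefore has error at most e.

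By Hoeffding's inequality, O(ε^{−2} log(ℓ/ε)) labeled test points estimate all ℓ errors within ε/2, with probability at least 1−ε. Return the classifier with the smallest estimate. The bound on ℓ in Theorem 5 gives the stated number of labels. ∎
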